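# Blind Spots of Depth-limited Responses in Sequential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual depth-limited best response (CDBR) reads an opponent model a few moves at a time and never earns less than the game value against it. We ask which exploitable models escape it, and whether another algorithm with the same look-ahead and the same guarantee could catch them. We answer both questions for finite two-player zero-sum games with perfect recall, assuming exact value functions. If CDBR breaks ties in the relative interior, it gains against every model that any such algorithm gains against. Up to closure, the remaining models are exactly the outputs of unsafe resolving against an equilibrium from the relative interior of the equilibrium set. Near such an equilibrium, a barcode of the game describes these models for all depths at once. It gives the look-ahead needed to exploit every nearby exploitable model, and the exact number of continuous statistics of the model that can replace missing look-ahead. Finally, for algorithms that may read all branches above the depth limit, we determine the optimal worst-case share of the attainable gain.

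## 1 Introduction

Large imperfect-information games are played by solving a small part of the game at a time and summarizing the rest by a value function [6, 18]. Milec, Kubíček and Lisý [17] carried this approach over to opponent exploitation. Their continual depth-limited best response (CDBR) fixes the opponent to a model above the depth limit and assumes equilibrium play below it. With an exact value function, it earns at least the game value against the model. Its gain is also a lower bound on the exploitability of the model, so it serves as an evaluation tool in the manner of the local best response (LBR) [15].

It is less clear what a gain of zero means. Examples show that CDBR can overlook a mistake below the depth limit [16, 17]. However, the limit moves during play, and most of the model eventually comes into view. Some mistakes can still be punished at that point. Others had to be prepared for earlier. To our knowledge, nobody has determined which mistakes are of the second kind, or whether missing them is a defect of CDBR or unavoidable.

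This work characterizes them. We call a depth-limited response *sound* if it earns at least the game value against every model it is given. The *blind spot* is the set of models against which no sound response earns more. We assume exact values throughout, and the responder cannot read the model below the current depth limit.

We make five contributions. **1)** We show that CDBR with interior tie-breaking gains against every model outside the blind spot. Each model inside it belongs to a small lottery that also neutralizes unsound responses. **2)** For the schedule that CDBR uses, we show that the closure of the blind spot is the set of outputs of unsafe resolving against a *central* equilibrium, meaning one in the relative interior of the equilibrium set. **3)** We attach a barcode to the game, which gives the dimension of the blind spot for every depth and describes it exactly near a central equilibrium. **4)** We determine how many continuous statistics of the model are needed to exploit every exploitable model in that neighborhood. **5)** For responses that may read all branches above the limit, we find the optimal worst-case share of the best sound gain.

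## 2 Background

We consider a finite two-player zero-sum extensive-form game $G$ with perfect recall and value $v$. Player 1 is the responder and maximizes, and player 2 is the opponent. We identify strategies with realization plans [21], which form polytopes $X$ and $Y$. A **model** is a strategy $y\in Y$.

The **gain** is $g(x,y)=u_1(x,y)-v$. Writing $v$ as $v\,x_\emptyset y_\emptyset$ makes $g$ a bilinear form. The **exploitability** of a model is $\max_x g(x,y)$. The sets of equilibrium strategies are $X^*$ and $Y^*$, and a model outside $Y^*$ is **exploitable**. We write $\operatorname{ri}$ for the relative interior. The dimension of a set is that of its affine hull.

We fix a **central equilibrium**, that is, $x^*\in\operatorname{ri}X^*$ and $y^*\in\operatorname{ri}Y^*$. It always exists, and it need not be fully mixed. The best responses to it form the faces

$$F_1=\{x\in X: g(x,y^*)=0\},\qquad F_2=\{y\in Y: g(x^*,y)=0\}.$$

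Strict complementarity [9] gives $x^*\in\operatorname{ri}F_1$ and $y^*\in\operatorname{ri}F_2$ (see Appendix A.2). Hence $F_i$ consists of the strategies that use only sequences played in some equilibrium.

**Depth-limited Solving.** A **trunk** is a set of histories closed under prefixes and public states. We fix trunks $T_1\subset\dots\subset T_H$, where $T_H$ is the whole game, and call $T_r\setminus T_{r-1}$ **round** $r$, with $T_0=\emptyset$. Rounds can be single moves, betting rounds, or the levels of any subgame partitioning.

A **schedule** with $k$ steps consists of integers $0=c_0\le\dots\le c_k=H$ and $0=\ell_0\le\dots\le\ell_k=H$. In step $t$, the responder reads the model through round $\ell_t$ and then commits to her strategy through round $c_t$. Two schedules of depth $d\ge1$ are of particular interest.

- The **block schedule** has $c_t=\ell_t=\min(td,H)$. This is the schedule of [17].
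- The **sliding schedule** has $c_t=t$ and $\ell_t=\min(t+d-1,H)$ for $t\ge 1$. It searches again after every round.

We write $x\equiv_t x'$ if the two strategies agree through round $c_t$, and $y\equiv_t y'$ if they agree through round $\ell_t$. The **optimal value function** assigns to the position after step $t$ the gain

$$V_t(x,y)=\max_{x'\equiv_t x}\ \min_{y'\equiv_t y} g(x',y').$$

It is concave and piecewise linear in $x$, with $V_0=0$ and $V_k=g$. The best value available in step $t$ is

$$W_t(x,y)=\max_{x'\equiv_{t-1}x}V_t(x',y)=\max_{x'\equiv_{t-1}x}\ \min_{y'\equiv_t y}g(x',y').$$

A **CDBR run** against $y$ is a strategy $x$ with $V_t(x,y)=W_t(x,y)$ for all $t\ge1$. Since $W_t\ge V_{t-1}$, every run satisfies

$$0=V_0(x,y)\le V_1(x,y)\le\dots\le V_k(x,y)=g(x,y).\tag{1}$$

**Example.** In Kuhn poker [14], let the rounds be the three betting moves. A strategy in $F_1$ bets the jack with probability $j$, bets the king with probability $\kappa$, and calls with the queen with probability $\gamma$. A model in $F_2$ calls with the queen with probability $\frac13+e_1$ and bluffs with the jack with probability $\frac13+e_2$. Summing over the six deals gives

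$$g=\tfrac16\big[e_1(\kappa-3j)+e_2(3\gamma-\kappa-1)\big].\tag{2}$$

Take the model that never calls with the queen, so $e_1=-\frac13$ and $e_2=0$. The choice $j=1,\kappa=0$ gains $\frac16$, three times the size of the game value. CDBR of depth one has read nothing when it makes its first move, so it opens as an equilibrium does, with $\kappa=3j$. It sees the mistake in the next step, and gains nothing from it.

## 3 Models That Cannot Be Exploited

The example leaves open whether a different algorithm could do better. We therefore consider all algorithms with a given schedule.

### 3.1 Sound Responses

**Definition 1.** A *response* is a map $R:Y\to X$ such that $y\equiv_t y'$ implies $R(y)\equiv_t R(y')$ for every $t$. It is *sound* if $g(R(y),y)\ge0$ for every $y$. We denote by $\mathrm{OPT}(y)$ the largest gain of a sound response against $y$. The *blind spot* is $B=\{y\in Y:\mathrm{OPT}(y)=0\}$.

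A randomized algorithm is represented by its expected realization plan. A response may use unlimited computation, and it may read the model above the limit even in branches that play does not enter. Every fixed equilibrium strategy is a sound response, and so is CDBR by (1). So is any robust response whose exploitability is at most a positive multiple of its gain.

**Lemma 1.** *Let $x\in X$ and $y\in Y$. A sound response with $R(y)=x$ exists if and only if $V_t(x,y)\ge0$ for all $t$.*

In other words, a sound response may risk what the visible part of the model has already given away, and no more. Proofs of all results are in the appendix.

### 3.2 Interior CDBR

In step $t$, CDBR picks its commitment from a polytope of maximizers. We call a run **interior** if each commitment lies in the relative interior of that polytope. Under a block schedule, the polytope is a product over the subgames of the current level. Interior CDBR can therefore be computed one subgame at a time along the path of play, with the same value function as in [17].

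Some condition on ties is necessary. If two branches have the same value and only one hides a mistake, a run that always takes the other branch gains nothing.

**Theorem 1 (Universality of CDBR).** *Let $G$ be a game as in Section 2, with any schedule of $k$ steps, and let $y$ be a model. The following are equivalent.*

1. *$y\in B$.*
2. *Every interior CDBR run against $y$ has gain zero.*
3. *Some interior CDBR run against $y$ has gain zero.*
4. *There is a lottery over at most $k$ models, giving $y$ positive probability, against which every response has expected gain at most zero.*

Thus reading other branches or planning more carefully never turns a zero gain into a positive one, as long as the response stays sound. Item 4 covers unsound heuristics such as LBR. If one of them gains against a blind model, it falls below the game value against another model in the lottery.

### 3.3 Unsafe Resolving

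Define

$$U=\{y\in Y: W_t(x^*,y)=0\text{ for }t=1,\dots,k\}.$$

For a block schedule, this set has a familiar meaning. Suppose the opponent builds his strategy by **unsafe resolving** [6, 7], assuming that the responder follows $x^*$. In step $t$, he freezes both strategies in the earlier rounds, solves the rest of the game without a gadget, and keeps the next block of any optimal strategy.

The game he solves has value $V_{t-1}(x^*,y)$. His next block extends to an optimal strategy exactly when $W_t(x^*,y)=V_{t-1}(x^*,y)$. We have $V_0=0$ and $0\le V_t(x^*,y)\le W_t(x^*,y)$, so by induction his possible outputs are exactly $U$.

**Theorem 2 (Blind spot and unsafe resolving).** *Let $(x^*,y^*)$ be a central equilibrium of $G$, and fix any schedule. Then $U$ is a polytope and*

$$\operatorname{ri}U\subseteq B\subseteq U.$$

*Moreover, $(1-\varepsilon)y+\varepsilon y^*\in B$ for all $y\in U$ and $\varepsilon\in(0,1]$.*

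In particular, $U$ is the closure of $B$, so it does not depend on the central equilibrium. Since $Y^*$ is closed and contained in $B$, we have $B=Y^*$ exactly when $U=Y^*$. For block schedules, this says that **interior CDBR detects every exploitable model if and only if every output of unsafe resolving against $x^*$ is an equilibrium.**

The theorem also measures how much can be hidden. The supremum of the exploitability of blind models equals the worst exploitability that this unsafe resolving can produce. A zero score from a sound depth-limited evaluator therefore does not show that an agent can do without a gadget.

## 4 Look-ahead Depth and the Barcode

Theorem 2 treats one schedule at a time. We now describe the blind spots of all schedules by a single invariant of the game and its rounds.

### 4.1 Definition

Let $D$ be the linear span of $F_1-x^*$ and $E$ the linear span of $F_2-y^*$. We call their elements **deviations** and **errors**. They change the frequencies of the actions used in equilibrium. Let $D_{>r}$ and $E_{>r}$ be the subspaces that vanish through round $r$, and put

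$$A_r=\{e\in E: g(\xi,e)=0\text{ for all }\xi\in D_{>r}\}.$$

Each nonzero error $e$ has two associated rounds. Its **onset** $b(e)$ is the first round in which it is nonzero. Its **deadline** $a(e)$ is the least $r\ge0$ with $e\in A_r$. A deviation that starts after the deadline cannot profit from the error.

**Lemma 2.** *The space $E$ has a basis such that every $A_i\cap E_{>j}$ is spanned by the basis errors with $a(e)\le i$ and $b(e)>j$.*

**Definition 2.** The *barcode* is the multiset of pairs $(a(e),b(e))$ over the basis errors with $a(e)\ge1$. These pairs are called *bars*. A schedule *misses* the bar $(a,b)$ *at step* $t$ if $a\le c_t$ and $\ell_t<b$.

A bar can have $a\ge b$, which means that the error appears no later than its deadline.

Let $\rho(i,j)$ be the rank of $g$ on $D_{>i}\times E_{>j}$. It equals $\dim E_{>j}-\dim(A_i\cap E_{>j})$, which is the number of bars with $a>i$ and $b>j$. The multiplicity of $(a,b)$ is therefore

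$$\rho(a-1,b-1)-\rho(a,b-1)-\rho(a-1,b)+\rho(a,b),$$

so the barcode does not depend on the basis. The spaces $D$ and $E$ depend only on which sequences occur in some equilibrium, which one linear program per sequence decides. For rational data, the barcode is thus computable in time polynomial in the size of the game tree.

### 4.2 Missed Bars

**Theorem 3 (Barcode).** *Let $(x^*,y^*)$ be a central equilibrium of $G$, and fix any schedule. Let $Z$ be spanned by $A_0$ and the basis errors of the missed bars. Then $B\subseteq y^*+Z$ and $Y^*\subseteq y^*+A_0$, and both inclusions are equalities in a neighborhood of $y^*$. Consequently:*

1. *$\dim B-\dim Y^*$ is the number of missed bars.*
2. *If some bar is missed, every neighborhood of $y^*$ contains an exploitable model in $B$.*
3. *If no bar is missed, interior CDBR has positive gain against every exploitable model in some neighborhood of $y^*$. If $x^*$ is also fully mixed, this holds for every exploitable model.*

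The sliding schedule of depth $d$ misses exactly the bars with $b-a\ge d$. It therefore exploits all exploitable models near $y^*$ if and only if $d$ exceeds $b-a$ for every bar.

The block schedule of depth $d$ misses exactly the bars with $\lceil a/d\rceil<\lceil b/d\rceil$. This condition is not monotone in $d$. For instance, the bar $(3,4)$ is missed at depth three but not at depth two. Milec et al. [17] observed that deeper CDBR can gain less. The barcode shows that a deeper block schedule can hide a model from every sound response.

The restriction to a neighborhood in item 3 is needed. An opponent can blunder, beyond the depth limit, in a branch that the responder can enter only at a loss. Such a model can be exploitable and blind even when the game has no bars.

### 4.3 Counting the Bars

Split the histories after round $r$ into subgames, each closed under descendants, so that no information set meets two of them. For a subgame $S$, let $\nu(S)$ be the number of the responder's sequences that lead to roots of $S$ and have positive probability under $x^*$. In poker, this is the number of hands in her range.

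**Proposition 1.** *The number of bars with $a\le r<b$ is at most $\sum_S\max(\nu(S)-1,0)$. If the opponent's equilibrium strategy is unique, it is at least $\dim E_{>r}-\dim D_{>r}$.*

So a bar can cross a cut only where the responder holds private information. In particular, none does in a perfect-information game. Conversely, if the opponent's equilibrium is unique and he has more free mixing probabilities after the cut than she does, some bar must cross it.

### 4.4 Examples

In Kuhn poker, (2) shows that the calling error $e_1$ can be punished only through the opening move. The bluffing error $e_2$ can still be punished by the final call. The barcode is $\{(1,2),(3,2)\}$, and depth one misses only the first bar.

Every bar $(a,b)$ with $a<b$ occurs in some game. Take matching pennies in which the responder secretly chooses in round $a$ and the opponent guesses in round $b$. If the bar is missed, Lemma 1 forces a uniform choice. Every model is then blind, including the two with the largest possible exploitability.

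## 5 Information Beyond the Depth Limit

Two remedies for missed mistakes have been proposed: a value function trained for the particular opponent [17], and rollouts of a portfolio of strategies against the model [16]. Both tell the responder something about the unread part of the model. We ask how much she needs to be told.

A **summary** of size $m$ is a continuous map $\varphi:Y\to\mathbb R^m$ whose exact value is available from the first step. A response with this summary must satisfy $R(y)\equiv_tR(y')$ only when $y\equiv_t y'$ and $\varphi(y)=\varphi(y')$. Let $\beta$ be the largest number of bars missed at a single step.

**Theorem 4 (Size of a summary).** *Let $(x^*,y^*)$ be a central equilibrium of $G$, and fix any schedule.*

1. *There are fixed strategies $x^1,\dots,x^\beta$ such that, with the summary $\varphi(y)=(g(x^i,y))_{i\le\beta}$, one sound response has positive gain against every exploitable model in some neighborhood of $y^*$. If $x^*$ is fully mixed, this holds for every exploitable model.*
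2. *For every summary of size $m<\beta$, every neighborhood of $y^*$ contains an exploitable model against which no sound response with that summary has positive gain.*

For this purpose, no continuous opponent embedding is more compact than the expected payoffs of a well-chosen portfolio. The same $\beta$ numbers serve all steps, even when many more than $\beta$ bars are missed in total.

The response in item 1 conditions its value function on the summary, which couples the subgames. If we use one portfolio strategy per missed bar instead, CDBR needs no modification. A model near $y^*$ is then an equilibrium exactly when interior CDBR and all portfolio strategies have gain zero against it.

## 6 Guaranteed Share of the Gain

Theorem 1 concerns only the sign of the gain. In size, CDBR can do worse than a fixed equilibrium [17]. The benchmark $\mathrm{OPT}(y)$ is at least the gain of the best equilibrium and of every CDBR run, so we ask what share of it one response can secure against all models.

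Let $n_t$ be the sum of $|A(I)|-1$ over the responder's information sets $I$ committed in step $t$, where $A(I)$ is the set of actions at $I$. In each step $t<k$, the **centroid response** plays the centroid of the polytope of commitments with $V_t\ge0$. In step $k$, it best-responds. Unlike CDBR, it reads all branches above the depth limit.

**Theorem 5 (Optimal share).** *For every game $G$ and schedule, the centroid response is sound and gains at least*

$$\mathrm{OPT}(y)\prod_{t=1}^{k-1}\frac1{n_t+1}$$

*against every model $y$. For all $k\ge2$ and positive $n_1,\dots,n_{k-1}$, no larger factor can be guaranteed by sound responses in all games with these parameters. This holds even for perfect-information games with chance and a block schedule.*

One algorithm thus matches all sound responses in whether it gains. In how much it gains, every sound response can fall behind by a factor exponential in the number of steps.

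## 7 Related Work

Milec et al. [17] introduced CDBR and its robust version, which builds on the restricted Nash response [10]. They proved that its gain is nonnegative and showed by example that it can earn less than an equilibrium. The follow-up [16] gives further failures and addresses them with portfolios. Its exact guarantee requires portfolios containing all undominated pure strategies. We characterize all models with zero gain and show that they are common to all sound responses. Theorem 4 pursues a weaker goal than [16], positive gain near equilibrium, and finds the exact size needed for it.

LBR [15] and approximate best response [20] give lower bounds on exploitability. The latter trains on complete games against the model, so it is not a response in our sense. Kroer and Sandholm [12] study how to play against an opponent with limited look-ahead and a given evaluation function.

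It is well known that unsafe resolving can produce exploitable strategies [5, 6, 7]. Šustr et al. [19] describe the related failure of locally consistent algorithms, using "sound" for a different property. Our value functions are those studied by Kovařík et al. [11]. Kubíček et al. [13] show that tie-breaking matters in gadget games. What Theorem 2 adds is the identification of the errors of unsafe resolving with those invisible to depth-limited responses.

Lemma 1 is a single-game analogue of the characterization of safe exploitation in repeated games by Ganzfried and Sandholm [8]. The lottery in Theorem 1 resembles the random iterate of ReBeL [4], which is safe only on average.

Our mathematical tools are classical. The local description of $Y^*$ in Theorem 3 goes back to the dimension relations for matrix games [1]. Lemma 2 is the standard fact that two flags have a common adapted basis, and the barcode with its rank formula is borrowed from persistent homology [22]. We also use the Borsuk–Ulam theorem [3] and the Minkowski–Radon centroid inequality [2].

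## 8 Conclusion

With exact values, all sound responses with a given schedule share a blind spot, and interior CDBR misses nothing else. For block schedules, its closure is the set of outputs of unsafe resolving against a central equilibrium. Near that equilibrium, the barcode determines both the depth and the size of the summary needed to exploit every exploitable model. Our results are theoretical, and they do not cover approximate value functions or sampled rollouts. Computing the barcodes of larger poker games would show how large their blind spots are in practice.

## A Proofs

We freely use the minimax theorem for bilinear functions on polytopes. Lemma 1, Theorems 1 and 2, and Lemma 3 below use only the following properties of the relations $\equiv_t$ on $Y$. Each says that the difference of two models lies in a linear subspace, these subspaces shrink with $t$, $\equiv_0$ relates all models, and $\equiv_k$ is equality. We need this generality for Theorem 4.

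### A.1 Sound Responses and CDBR

**Proof of Lemma 1.** Suppose $R(y)=x$ and $V_t(x,y)<0$. By the minimax theorem, some $y'\equiv_t y$ has $g(x',y')<0$ for all $x'\equiv_t x$. Since $R(y')\equiv_t x$, the response is not sound.

Conversely, suppose that all $V_t(x,y)\ge0$. For $t=0,\dots,k$, let $x^t\equiv_t x$ attain the maximum in $V_t(x,y)$. For a model $y'$, let $\tau(y')$ be the largest $t$ with $y'\equiv_t y$, and set $R(y')=x^{\tau(y')}$. Then $R(y)=x$, and $g(R(y'),y')\ge V_{\tau(y')}(x,y)\ge0$.

To check that $R$ is a response, let $y'\equiv_s y''$. If $\tau(y')\ge s$, then also $\tau(y'')\ge s$, so $R(y')\equiv_s x\equiv_s R(y'')$. Otherwise $\tau(y')=\tau(y'')$, and the two outputs are equal. ∎

Fix $y$. For $x$ with $V_t(x,y)\ge0$, define the best sound continuation

$$\Phi_t(x)=\max\{g(x',y): x'\equiv_t x,\ V_s(x',y)\ge0\text{ for all }s\ge t\}.$$

Continuing by CDBR gives a feasible $x'$, so $\Phi_t$ is well defined and nonnegative. It is concave because the constraints are jointly convex in $(x,x')$. It depends only on the restriction $\pi_tx$ of $x$ to the rounds through $c_t$. We have $\Phi_k=g(\cdot,y)$, and $\Phi_0=\mathrm{OPT}(y)$ by Lemma 1. The definition gives

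$$\Phi_{t-1}(x)=\max_{K_t(x)}\Phi_t,\qquad K_t(x)=\pi_t\{x'\equiv_{t-1}x: V_t(x',y)\ge0\}.\tag{3}$$

**Proof of Theorem 1.** *1 implies 2.* By (1) and Lemma 1, the gain of any run lies between $0$ and $\mathrm{OPT}(y)$.

*2 implies 3.* Interior runs exist, since every nonempty polytope has a nonempty relative interior.

*3 implies 1.* Let $x$ be an interior run with gain zero. By (1), $W_t(x,y)=V_t(x,y)=0$ for all $t$. Hence $K_t(x)$ is the polytope of maximizers in step $t$, and $\pi_tx\in\operatorname{ri}K_t(x)$. A nonnegative concave function that vanishes at a relative interior point vanishes everywhere. By (3), $\Phi_t(x)=0$ therefore implies $\Phi_{t-1}(x)=0$. Starting from $\Phi_k(x)=0$, we get $\mathrm{OPT}(y)=0$.

*1 implies 4.* By Lemma 1, the maximum of $g(x,y)$ subject to $V_t(x,y)\ge0$ for $1\le t<k$ is zero. Each $V_t(\cdot,y)$ is a minimum of finitely many affine functions on $X$. Apply linear programming duality to these affine constraints, and let $\lambda_t\ge0$ be the sum of the multipliers belonging to $V_t$. Then

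$$g(x,y)+\sum_{t=1}^{k-1}\lambda_tV_t(x,y)\le0\qquad\text{for all }x\in X.$$

Consider the game in which the maximizer picks $x$ and strategies $x^t\equiv_t x$, the minimizer picks models $y^t\equiv_t y$, and the payoff is $g(x,y)+\sum_t\lambda_tg(x^t,y^t)$. By the inequality above, its value is at most zero. Fix an optimal choice $y^1,\dots,y^{k-1}$ of the minimizer.

For any response $R$, the choice $x=R(y)$, $x^t=R(y^t)$ is available to the maximizer. The lottery over $y,y^1,\dots,y^{k-1}$ with weights proportional to $1,\lambda_1,\dots,\lambda_{k-1}$ therefore has the required property.

*4 implies 1.* A sound response has nonnegative gain against every model of the lottery. All these gains must then be zero. ∎

### A.2 Unsafe Resolving

We first justify the claim about $F_1$ and $F_2$ in Section 2. Strict complementarity [9] says that every matrix game has an equilibrium in which each pure best response has positive probability. Applied to the vertices of $X$ and $Y$, it gives an equilibrium $(x^\circ,y^\circ)$ such that $x^\circ$ is in the relative interior of $F^\circ=\{x\in X:g(x,y^\circ)=0\}$, and symmetrically for $y^\circ$.

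The central strategy $y^*$ is a mixture of $y^\circ$, with positive weight, and another equilibrium strategy. Hence $F_1\subseteq F^\circ$. The function $g(\cdot,y^*)$ is nonpositive and vanishes at $x^\circ$, so $F^\circ\subseteq F_1$. Finally, $x^*$ is a mixture of $x^\circ$, with positive weight, and a point of $X^*\subseteq F_1$. Thus $x^*\in\operatorname{ri}F_1$. The argument for $y^*$ is symmetric.

Since $x^*$ is an equilibrium strategy, $0\le V_t(x^*,y)\le W_t(x^*,y)$. By the minimax theorem, $y\in U$ exactly when, for each $t\ge1$, there is a **witness** $y^t\in Y$ with

$$y^t\equiv_t y\qquad\text{and}\qquad g(x,y^t)\le0\ \text{ for all }x\equiv_{t-1}x^*.\tag{4}$$

Taking $x=x^*$ shows that every witness lies in $F_2$.

**Proof of Theorem 2.** It suffices to impose (4) at finitely many vertices $x$. So $U$ is a projection of a polytope, and hence a polytope. It contains $y^*$.

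Suppose $W_t(x^*,y)>0$. The response that follows $x^*$ through step $t-1$ and then runs CDBR is sound, and it gains at least $W_t(x^*,y)$ against $y$. This proves $B\subseteq U$.

Now let $y=(1-\varepsilon)\hat y+\varepsilon y^*$ with $\hat y\in U$ and $\varepsilon\in(0,1]$. Every point of $\operatorname{ri}U$ has this form. By Theorem 1, it suffices to show that $x^*$ is an interior run against $y$ with gain zero.

Let $\hat y^t$ be the witnesses for $\hat y$. Then $y^t=(1-\varepsilon)\hat y^t+\varepsilon y^*$ are witnesses for $y$, and they lie in $\operatorname{ri}F_2$. Hence $V_t(x^*,y)=W_t(x^*,y)=0$ for all $t$, so $x^*$ is a run with gain zero. Its polytope of maximizers in step $t$ is $\pi_tM$, where

$$M=\{x\equiv_{t-1}x^*: g(x,q)\ge0\text{ for all }q\in Q\},\qquad Q=\{q\in Y:q\equiv_t y\}.$$

Linear maps send relative interiors to relative interiors, so we show $x^*\in\operatorname{ri}M$. For this, we take $x\in M$ and prove that $x_\delta=x^*+\delta(x^*-x)$ lies in $M$ for small $\delta>0$.

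We have

$$0\le g(x,y^t)=(1-\varepsilon)g(x,\hat y^t)+\varepsilon g(x,y^*),$$

and both terms on the right are nonpositive. Thus $g(x,y^t)=0$ and $x\in F_1$. Since $x^*\in\operatorname{ri}F_1$, the point $x_\delta$ is a strategy for small $\delta$, and $x_\delta\equiv_{t-1}x^*$. It remains to check $g(x_\delta,q)\ge0$ at each vertex $q$ of $Q$.

- If $g(x^*,q)>0$, this holds for small $\delta$.
- Otherwise $q\in F_2$. Since $y^t\in\operatorname{ri}F_2$, the point $q'=y^t+\eta(y^t-q)$ lies in $Q$ for small $\eta>0$. Then $0\le g(x,q')=-\eta\,g(x,q)$, and so $g(x_\delta,q)=-\delta\,g(x,q)\ge0$. ∎

### A.3 The Barcode

By the definitions of $F_1$ and $F_2$, we have $g(\xi,y^*)=0$ for $\xi\in D$ and $g(x^*,e)=0$ for $e\in E$. Hence

$$g(x,y)=g(x-x^*,y-y^*)\qquad\text{for }x\in F_1,\ y\in y^*+E.\tag{5}$$

**Proof of Lemma 2.** Put $A_{-1}=0$ and $N_{i,j}=A_i\cap E_{>j}$. Then $N_{-1,j}=N_{i,H}=0$ and $N_{H,0}=E$. For $0\le a\le H$ and $1\le b\le H$, choose a basis of a complement of $N_{a-1,b-1}+N_{a,b}$ in $N_{a,b-1}$. These vectors have deadline $a$ and onset $b$.

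By induction on $i-j$, the chosen vectors with $a\le i$ and $b>j$ span $N_{i,j}$. In particular, all of them together span $E$. Since $N_{a-1,b-1}\cap N_{a,b}=N_{a-1,b}$, the number of vectors chosen for $(a,b)$ is

$$\dim N_{a,b-1}-\dim N_{a-1,b-1}-\dim N_{a,b}+\dim N_{a-1,b}.$$

The sum over all $(a,b)$ telescopes to $\dim E$, so the vectors form a basis. ∎

**Lemma 3.** *Let $Z_t=\{e\in A_{c_t}: e\equiv_t0\}$ and $Z=Z_0+\dots+Z_{k-1}$. Then $U\subseteq y^*+Z$, and $U$ contains a neighborhood of $y^*$ in $y^*+Z$.*

**Proof.** Let $y\in U$ have witnesses $y^1,\dots,y^k$. Then $y^k=y$, and we put $y^0=y^*$. For $\xi\in D_{>c_{t-1}}$ and small $\delta$, apply (4) to $x^*\pm\delta\xi$. This gives $g(\xi,y^t)=0$, so $y^t-y^*\in A_{c_{t-1}}$.

The spaces $A_r$ increase with $r$, so also $y^t-y^{t-1}\in A_{c_{t-1}}$. Moreover, $y^t\equiv_{t-1}y\equiv_{t-1}y^{t-1}$. Hence $y^t-y^{t-1}\in Z_{t-1}$, and summing over $t$ gives $y-y^*\in Z$.

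Conversely, a small $e\in Z$ can be written as $e_0+\dots+e_{k-1}$ with small $e_s\in Z_s$. Put $y=y^*+e$ and $y^t=y^*+\sum_{s<t}e_s$. These points lie in $F_2$, with $y^t\equiv_t y$ and $y^t-y^*\in A_{c_{t-1}}$. We check (4) at each vertex $p$ of $\{x\in X:x\equiv_{t-1}x^*\}$.

- If $p\in F_1$, then $p-x^*\in D_{>c_{t-1}}$, so $g(p,y^t)=0$ by (5).
- Otherwise $g(p,y^*)<0$, so $g(p,y^t)<0$ when $e$ is small enough. ∎

**Proof of Theorem 3.** Here $Z_0=A_0$ and $Z_t=A_{c_t}\cap E_{>\ell_t}$. By Lemma 2, the space $Z$ of Lemma 3 is the space $Z$ of the theorem, and $\dim Z-\dim A_0$ is the number of missed bars.

By Lemma 3, a neighborhood of $y^*$ in $y^*+Z$ lies in $\operatorname{ri}U$. Theorem 2 now gives both claims about $B$. For the schedule with a single step, $U=Y^*$ and $Z=A_0$, so Lemma 3 also gives both claims about $Y^*$.

Items 1 and 2 follow. If no bar is missed, then $B\subseteq y^*+A_0$, so $B$ and $Y^*$ agree near $y^*$. If $x^*$ is also fully mixed, then $F_1=X$. By (5), every model in $y^*+A_0$ then has $g(\cdot,y)=0$ on $X$, so $B=Y^*$. Item 3 follows from Theorem 1. ∎

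**Proof of Proposition 1.** Let $N=A_r\cap E_{>r}$. The number of bars in question is $\dim N-\dim(N\cap A_0)$. If $Y^*$ is a single point, then $A_0=0$ by Theorem 3. The number is then $\dim E_{>r}-\rho(r,r)$, which is at least $\dim E_{>r}-\dim D_{>r}$.

For the upper bound, let $e\in N$. For each subgame $S$ and each of its $\nu(S)$ sequences $\sigma$, let $h_{S,\sigma}(e)$ be the contribution to $g(x^*,e)$ of the leaves below those roots of $S$ that $\sigma$ leads to.

The space $E$ consists of the vectors that satisfy the homogeneous sequence-form constraints and are supported within the support of $y^*$. Since $e$ vanishes through round $r$, its restriction $e_S$ to the sequences ending in $S$ also lies in $E$. Hence $\sum_\sigma h_{S,\sigma}(e)=g(x^*,e_S)=0$. The linear map $h$ on $N$ therefore has rank at most $\sum_S\max(\nu(S)-1,0)$.

It remains to show that $\ker h\subseteq A_0$. For $x\in F_1$, let $\hat x\in F_1$ follow $x$ through round $r$ and use the action probabilities of $x^*$ afterward. Then $x-\hat x\in D_{>r}$, so

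$$g(x,e)=g(\hat x,e)=\sum_{S,\sigma}\frac{x_\sigma}{x^*_\sigma}\,h_{S,\sigma}(e).$$

If $h(e)=0$, this vanishes for all $x\in F_1$, and so $e\in A_0$. ∎

### A.4 Summaries

**Proof of Theorem 4.** *Item 1.* For $1\le t<k$, the dimension of $Z_t/(Z_t\cap A_0)$ is the number of bars missed at step $t$, which is at most $\beta$. By the definition of $A_0$, the functionals $g(\xi,\cdot)$ with $\xi\in D$ separate the points of this quotient. So the map $e\mapsto(g(\xi^i,e))_{i\le\beta}$ is injective on the quotient for all tuples $(\xi^i)\in D^\beta$ outside a proper algebraic subset.

Choose one tuple that works for all $t$, and scale it so that $x^i=x^*+\xi^i\in F_1$. The summary $\varphi$ is linear, and $\varphi(e)=(g(\xi^i,e))_i$ for $e\in E$.

For $t\ge1$, strengthen $y\equiv_t y'$ by also requiring $\varphi(y)=\varphi(y')$. The responses for these relations are exactly the responses with the summary. In Lemma 3, each $Z_t$ with $t\ge1$ is replaced by $Z_t\cap\ker\varphi\subseteq A_0$. By Theorem 2, the new blind spot lies in $y^*+A_0$. As in the proof of Theorem 3, interior CDBR for the new relations has the stated property.

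For the remark after the theorem, choose instead one $\xi^i$ per missed bar, so that $\varphi$ is injective on $Z/A_0$. If ordinary interior CDBR has gain zero and $\varphi(y)=0$, then $y-y^*\in Z\cap\ker\varphi=A_0$. Near $y^*$, this means $y\in Y^*$. Conversely, every $y\in Y^*$ passes both tests, by (5).

*Item 2.* Choose a step $t$ at which $\beta$ bars are missed, and let $L$ be the span of their basis errors. Then $\dim L=\beta$, $L\subseteq Z_t$ and $L\cap A_0=0$.

The Borsuk–Ulam theorem [3] says that a continuous map from a sphere of dimension at least $m$ to $\mathbb R^m$ takes the same value at some pair of antipodal points. Apply it to $e\mapsto\varphi(y^*+e)$ on an arbitrarily small sphere in $L$. We obtain $e\ne0$ such that the models $y^\pm=y^*\pm e$ have the same summary. They satisfy $y^+\equiv_t y^-$. Both are exploitable, because $e\notin A_0$.

On the polytope of pairs $x^+\equiv_t x^-$, consider the linear function

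$$g(x^+,y^+)+g(x^-,y^-)=g(x^+,y^*)+g(x^-,y^*)+g(x^+-x^-,e).$$

At a vertex with both strategies in $F_1$, it is zero, because $x^+-x^-\in D_{>c_t}$ and $e\in A_{c_t}$. At any other vertex, the first two terms on the right have a negative sum, so the function is negative if the sphere is small enough. It is therefore nonpositive on the whole polytope.

Every response with the summary has $R(y^+)\equiv_tR(y^-)$. If it is sound, its two gains are nonnegative and their sum is nonpositive, so both are zero. ∎

### A.5 The Optimal Share

**Proof of Theorem 5.** *Guarantee.* Let $K$ be a convex body of dimension $n\ge1$ with centroid $z$. The Minkowski–Radon inequality [2] says that $z+(z-p)/n\in K$ for every $p\in K$. The centroid is a mixture of this point and $p$, with weight $1/(n+1)$ on $p$. Hence every nonnegative concave $f$ on $K$ satisfies $f(z)\ge f(p)/(n+1)$. This also holds trivially for $n=0$.

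Let $x$ be the output of the centroid response against $y$. The polytope $K_t(x)$ depends only on what has been read by step $t$. It is nonempty because $W_t\ge V_{t-1}\ge0$, and its dimension is at most $n_t$. By (3),

$$\Phi_t(x)\ge\frac{\Phi_{t-1}(x)}{n_t+1}\qquad\text{for }1\le t<k.$$

The final best response gains $\Phi_{k-1}(x)$. Since $\Phi_0=\mathrm{OPT}(y)\ge0$, this proves the bound and soundness.

*Tightness.* Fix $P>1$. Chance publicly selects one of the tables $0,\dots,k-1$ uniformly at random. We multiply all payoffs by $k$ to cancel this probability.

- At table $0$, the opponent decides in round 1 whether to pay the responder 1.
- At table $t\ge1$, the responder in round $t$ either passes or buys one of $n_t$ tickets for the price 1. If she buys, the opponent sees the ticket and decides in round $t+1$ whether to pay her the prize $P$.

The game has perfect information and value zero. We use the block schedule $c_t=\ell_t=t$.

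Consider models indexed by numbers $i_t\in\{0,\dots,n_t\}$ for $1\le t<k$. Such a model pays at table $0$ with probability $w_0=P^{-k}$. At table $t$, it pays only for ticket $i_t$, and for no ticket if $i_t=0$. The responder first reads $i_t$ in step $t+1$.

Fix a sound response. Let $w_t$ be its expected net winnings at tables $0,\dots,t$, and let $p_{t,i}$ be the probability that it buys ticket $i$ at table $t$. By Lemma 1,

$$p_{t,0}:=w_{t-1}-\sum_{i=1}^{n_t}p_{t,i}=V_t\ge0.$$

The numbers $p_{t,0},\dots,p_{t,n_t}$ sum to $w_{t-1}$ and depend only on $i_1,\dots,i_{t-1}$. We can therefore choose the indices one after another so that $p_{t,i_t}\le w_{t-1}/(n_t+1)$. If $i_t=0$, then $w_t=p_{t,0}\le w_{t-1}/(n_t+1)$. Otherwise

$$w_t=p_{t,0}+P\,p_{t,i_t}\le P\,w_{t-1}\Big(\frac1{n_t+1}+\frac1P\Big).$$

Let $s$ be the number of nonzero indices. Against the resulting model $y$, the response gains

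$$w_{k-1}\le w_0P^s\prod_{t=1}^{k-1}\Big(\frac1{n_t+1}+\frac1P\Big).$$

Now take the strategy that passes when $i_t=0$, and otherwise buys ticket $i_t$ with probability equal to its expected net winnings at the earlier tables. These probabilities are at most $w_0P^{k}=1$. The strategy has $V_t\ge0$ in every step and gains $w_0P^s$. By Lemma 1, $\mathrm{OPT}(y)\ge w_0P^s>0$. Letting $P\to\infty$ shows that no larger factor can be guaranteed. ∎
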